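\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\osc}{\operatorname{osc}}

\title{Limits of Prescriptive Dimensionality Reduction:\\ Nearly Tight Worst-Case Bounds for Two-stage Transshipment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prescriptive dimensionality reduction replaces the demand distribution of a two-stage stochastic program by a compact representation that does not depend on the first-stage data. We ask how compact it can be when the distribution is arbitrary. We study production and transshipment among $n$ locations, with demands and stock levels in $[0,1]$, and require regret at most $\varepsilon n$ for every vector of production costs. For each $\delta\in(0,1)$ and all large $n$, we construct a network with at most three cheap links per location on which three worst-case bounds hold at $\varepsilon=(\log n)^{-O(1/\delta)}$. Any representation, linear or not, needs $n^{2-\delta}$ bits. Any linear factor model of polynomially bounded magnitude needs $n^{1-\delta}$ factors. Any learning procedure needs $n^{1-\delta}$ observations, even if demand lies in a known subspace of polylogarithmic dimension. The exponents $2$, $1$ and $1$ are optimal. On such sparse networks, the worst-case number of factors over all $n$ is $\exp(\varepsilon^{-\Theta(1)})$. For well-separated locations in the plane and a fixed shortage penalty, it is polynomial in $1/\varepsilon$.
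\end{abstract}

\section{Introduction}

Firms rarely optimize against raw demand data. They first condense the data into a few factors, a few scenarios or a trained generative model, and they reuse this representation as costs change. He and Mak \cite{hemak} argue that it should be judged by the decisions it produces. Their prescriptive PCA seeks a low-dimensional model of demand that preserves the expected recourse cost of a two-stage stochastic program. It is designed to need no distributional assumptions and to be independent of the first-stage decision. On transshipment problems, they report small optimality gaps with very few factors.

This paper asks whether any method can guarantee such an outcome under those two requirements. Transshipment is a promising case, because a unit of demand changes the cost by at most the shortage penalty. If locations cannot share stock, about $\varepsilon^{-2}$ sampled scenarios give regret $\varepsilon$ per location, whatever the number $n$ of locations. When they can share stock, one might hope that the number of factors needed is polynomial in $1/\varepsilon$ and $\log n$.

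We obtain three findings. First, this hope fails almost completely. On one sparse network, at an inverse-polylogarithmic accuracy, factor models of moderate magnitude need $n^{1-\delta}$ factors in the worst case. Hence no guarantee of the form $n^{0.99}\varepsilon^{-C}$ holds for them. Second, nonlinear methods do not help. On the same network, every representation needs $n^{2-\delta}$ bits, nearly the size of $n$ raw observations. Even demand that is exactly low-dimensional can take $n^{1-\delta}$ observations to learn. Third, we identify how the difficulty grows with the accuracy. On networks of degree three, the number of factors can be bounded independently of $n$, but the bound must be exponential in a power of $1/\varepsilon$. For well-separated locations in the plane it is polynomial.

The lower bounds are asymptotic and concern a constructed network and worst-case distributions. They apply to representations that must serve all production cost vectors at once. They do not conflict with the experiments in \cite{hemak}, whose networks are geographic.

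\subsection{Related Literature}

\emph{Decision-Aware Representations.}
Learning with the downstream problem in view has been studied for prediction \cite{spo}, covariance estimation \cite{kao,hemak}, moment-based robust optimization \cite{jiang} and linear programs with uncertain costs \cite{ye}. Scenario reduction compresses the support of the distribution instead of its dimension \cite{dupacova,mundru}. These papers develop particular representations. Our bound on the number of bits applies to all representations that meet the accuracy requirement.

\emph{Sample Size and Sketch Size.}
Sample average approximation is uniformly accurate with a number of observations nearly linear in the first-stage dimension \cite{kleywegt,shapiro}. Feldman \cite{feldman} shows that linear dependence is necessary for general convex losses, using losses that are not network recourse functions. Liberty et al.\ \cite{liberty} prove that sampling is essentially the most compact way to answer itemset frequency queries, and our bit bound is an analogue for transshipment. For maximum matching, estimating the value of a single streamed instance needs $n^{1-O(\varepsilon)}$ bits \cite{bury}, and local algorithms need exponentially many queries in $1/\varepsilon$ \cite{brr}. We know of no earlier bound, for expected network recourse at inverse-polylogarithmic additive accuracy, that gives $n^{1+\Omega(1)}$ bits or $n^{\Omega(1)}$ factors for general factor models.

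\emph{Local Decoding and Catalytic Computation.}
Our construction borrows three ideas. A low-degree polynomial can be evaluated at a point from its values on any line through that point \cite{beaver}. Such evaluations can be nested inside a register with arbitrary contents, as in the procedure of Cook and Mertz \cite{cook}, which grew out of catalytic computation \cite{buhrman}. Finally, locally decodable codes are tied to failures of uniform convergence, as shown by Bri\"et, Dvir and Gopi \cite{briet}. Our contribution is to run a nested evaluation inside a transshipment network of nearly linear size, with demand and stock supplying different tables, and to derive the consequences for stochastic programming.

\section{Dimensionality Reduction for Stochastic Transshipment}

A firm stocks $x_i\in[0,1]$ units at location $i=1,\dots,n$, at unit cost $c_i$. Demand $\tilde{\mathbf z}\in[0,1]^n$ is then drawn from a distribution $P$. The firm can move stock at unit costs $\bar c_{ij}$, which form a metric, and it pays $p$ per unit of unmet demand. It solves
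\begin{align}
V_P(\mathbf c)&=\min_{\mathbf x\in[0,1]^n}\ \mathbf c^T\mathbf x+F_P(\mathbf x),\qquad F_P(\mathbf x)=\E_P[h(\tilde{\mathbf z}-\mathbf x)],\label{eq:first}\\
h(\mathbf d)&=\min_{\mathbf y,\mathbf e\ge0}\Big\{\sum_{i,j}\bar c_{ij}y_{ij}+p\sum_i e_i:\ \sum_j y_{ji}-\sum_j y_{ij}+e_i\ge d_i\ \ \forall i\Big\}.\label{eq:second}
\end{align}
This is the model of \cite[Section 3.1]{hemak} with a unit-capacity plant at every location and no first-stage shipments between locations. A pair of distinct locations is a \emph{link} if $\bar c_{ij}<p$. The \emph{degree} of the network is the largest number of links at one location. Logarithms are natural, and $C$ denotes an absolute constant.

We use two elementary facts. By duality,
\[
h(\mathbf d)=\max\{\mathbf w^T\mathbf d:\ \mathbf w\in[0,p]^n,\ w_j-w_i\le\bar c_{ij}\ \forall i,j\}.
\]
Thus $h$ is convex with subgradients in $[0,p]^n$, and $0\le h\le pn$ on $[-1,1]^n$. Also, by path decomposition and the triangle inequality, \eqref{eq:second} has a \emph{direct} optimal solution. Such a solution ships only along links from locations with $d_i<0$ to locations with $d_j>0$, with at most $-d_i$ leaving $i$ and at most $d_j$ entering $j$.

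A \emph{rule} is a map $\xi:[0,p]^n\to[0,1]^n$ from production costs to stock plans. It is \emph{$\varepsilon$-accurate for $P$} if
\[
\mathbf c^T\xi(\mathbf c)+F_P(\xi(\mathbf c))\le V_P(\mathbf c)+\varepsilon n\qquad\text{for all }\mathbf c\in[0,p]^n.
\]
Since $V_P\le pn$, a rule with relative optimality gap at most $\varepsilon/p$ is $\varepsilon$-accurate. Our lower bounds therefore apply to relative gaps as well.

We consider two kinds of representation.
\begin{itemize}
\item A \emph{$k$-factor model} is an integrable random vector $\hat{\mathbf z}$ supported on an affine subspace of dimension at most $k$. It is $\varepsilon$-accurate for $P$ if some rule that solves \eqref{eq:first} exactly under the model is $\varepsilon$-accurate for $P$. The loadings and the distribution of the factors are unrestricted. This class includes all rank-$k$ projections of demand and all weighted sets of $k+1$ scenarios.
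\item A \emph{compression scheme} encodes a distribution as a bit string and decodes the string into a rule. It is $\varepsilon$-accurate for $P$ if the resulting rule is. Both maps may depend on the network and use unlimited computation.
\end{itemize}

\subsection{The Reach of Sampling}

The following upper bounds serve as benchmarks. Part (a) is standard \cite{shapiro}. Parts (b) and (c) adapt the local approximation principle of \cite{parnas} and the shifted grids of \cite{hochbaum}. The proof is in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $p\ge1$, $0<\varepsilon\le1$, and let $P$ be any distribution on $[0,1]^n$. With probability at least $1/2$, the empirical distribution of $K$ independent observations is an $\varepsilon$-accurate model in each of the following cases.
\begin{enumerate}
\item[(a)] The network is arbitrary and $K\ge Cp^2n\,\varepsilon^{-2}\log(2p/\varepsilon)$.
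\item[(b)] The degree is at most $\Delta$ and $K\ge\exp(C_{p,\Delta}\,\varepsilon^{-2})$, where $C_{p,\Delta}$ depends only on $p$ and $\Delta$.
\item[(c)] The costs are Euclidean distances between points of the plane that are at least $1$ apart, and $K\ge Cp^6\varepsilon^{-4}\log(2p/\varepsilon)$.
\end{enumerate}
\end{proposition}

\subsection{From Decisions to Costs}

A representation is asked only for good decisions. The next result shows that these decisions nevertheless determine the expected recourse function, approximately and up to a constant. For a function $f$, let $\osc(f)$ be the difference between its maximum and its minimum over $\{0,1\}^n$.

\begin{proposition}\label{prop:decisions}
Let $p=2$ and $0<\varepsilon\le1$. If one rule is $\varepsilon$-accurate for two integrable distributions $P$ and $Q$ on $\mathbb R^n$, then $\osc(F_P-F_Q)\le12\sqrt\varepsilon\,n$.
\end{proposition}

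\begin{proof}
Fix $\mathbf c\in[0,2]^n$. Put $J=\lceil\varepsilon^{-1/2}\rceil$, $\mathbf c_j=(j/J)\mathbf c$ and $\mathbf x_j=\xi(\mathbf c_j)$. Using the plan $\mathbf x_j$ at cost $\mathbf c_{j+1}$, and the plan $\mathbf x_{j+1}$ at cost $\mathbf c_j$, gives
\[
\frac{\mathbf c^T\mathbf x_{j+1}}J-\varepsilon n\ \le\ V_P(\mathbf c_{j+1})-V_P(\mathbf c_j)\ \le\ \frac{\mathbf c^T\mathbf x_j}J+\varepsilon n .
\]
Sum over $j=0,\dots,J-1$. This places $V_P(\mathbf c)-V_P(\mathbf 0)$ in an interval that depends only on $\xi$ and $\mathbf c$, of length at most $2n/J+2J\varepsilon n\le6\sqrt\varepsilon\,n$. The same interval contains $V_Q(\mathbf c)-V_Q(\mathbf 0)$. With $\alpha=V_P(\mathbf 0)-V_Q(\mathbf 0)$, we get $|V_P-V_Q-\alpha|\le6\sqrt\varepsilon\,n$ on $[0,2]^n$.

The convex function $F_P$ has a subgradient in $[-2,0]^n$ at every point. Hence
\[
F_P(\mathbf x)=\max_{\mathbf c\in[0,2]^n}\{V_P(\mathbf c)-\mathbf c^T\mathbf x\}\qquad\text{for }\mathbf x\in[0,1]^n,
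\]
and likewise for $Q$. It follows that $|F_P-F_Q-\alpha|\le6\sqrt\varepsilon\,n$ on $[0,1]^n$.
\end{proof}

\subsection{Nearly Tight Lower Bounds}

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$. For all sufficiently large $n$ there is a network on $n$ locations, with penalty $p=2$, transshipment costs in $\{1,2\}$ and degree at most $3$, such that the following hold for $\varepsilon=(\log n)^{-160/\delta}$.
\begin{enumerate}
\item[(a)] Every compression scheme that is $\varepsilon$-accurate for all distributions on $\{0,1\}^n$ uses at least $n^{2-\delta}$ bits on one of them.
\item[(b)] For some distribution on $\{0,1\}^n$, every $\varepsilon$-accurate $k$-factor model with $\E\|\hat{\mathbf z}\|_1\le\exp(n^{\delta/4})$ has $k\ge n^{1-\delta}$.
\item[(c)] There is a set $Z\subset\{0,1\}^n$, contained in an affine subspace of dimension at most $(\log n)^{10/\delta}$, with the following property. Suppose a procedure takes $K$ independent observations and, for every distribution on $Z$, returns an $\varepsilon$-accurate rule with probability at least $1/2$. Then $K\ge n^{1-\delta}$.
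\end{enumerate}
\end{theorem}

The exponents are optimal. Clearly $n$ factors always suffice. At this accuracy, Proposition~\ref{prop:upper}(a) uses $n^{1+o(1)}$ observations, which take $n^{2+o(1)}$ bits to store. The accuracy also has the right form. If $\varepsilon\sqrt{\log n}\to\infty$, then $n^{o(1)}$ scenarios suffice on these networks by Proposition~\ref{prop:upper}(b).

The magnitude condition in (b) only limits how much information a single real loading can hold. It is met by every model with values in $[0,1]^n$, and by every orthogonal projection of demand about its mean.

\begin{corollary}\label{cor:exp}
Let $k(\varepsilon)$ be the least $k$ such that, on every network with $p=2$ and degree at most $3$, every distribution on $[0,1]^n$ has an $\varepsilon$-accurate $k$-factor model with values in $[0,1]^n$. For all sufficiently small $\varepsilon$,
\[
\exp(\varepsilon^{-1/400})\le k(\varepsilon)\le\exp(C\varepsilon^{-2}).
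\]
\end{corollary}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}(b). For the lower bound, apply Theorem~\ref{thm:main}(b) with $\delta=1/2$ and $n=\lfloor\exp(\varepsilon^{-1/320})\rfloor$. Then $\varepsilon\le(\log n)^{-320}$, so $k(\varepsilon)\ge\sqrt n$.
\end{proof}

Euclidean costs alone do not explain the favorable bound in Proposition~\ref{prop:upper}(c). The low dimension of the plane matters.

\begin{corollary}\label{cor:euclid}
Conclusions (a)--(c) of Theorem~\ref{thm:main} also hold for a network with $p=2$ whose costs are Euclidean distances between points at least $1$ apart, in dimension $(\log n)^{O(1/\delta)}$.
\end{corollary}

We build the network in Section~\ref{sec:construction}. The proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:euclid} are completed in the appendix.

\section{Construction of the Network}\label{sec:construction}

We want $N$ scenarios, each carrying its own table of $N$ bits. A single stock plan should be able to test one freely chosen bit of every scenario. The expected recourse function will then hold on the order of $N^2$ bits. There are two obstacles. The tested bit must change the cost by nearly $n$, although one location changes it by at most $2$. Moreover, the network must have only slightly more than $N$ locations.

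\subsection{Problem Setting}

Let $q$ be a prime and $\F=\F_q$. Let $m,\ell\ge2$ be integers with $m(\ell-1)\le q-2$. Put $H=\{0,\dots,\ell-1\}^m\subset\F^m$ and $N=|H|=\ell^m$.

The \emph{demand data} are a point $s\in H$ and a function $g:H\to\{0,1\}$. The \emph{stock data} are a pointer map $\pi=(\pi_1,\dots,\pi_m):H\to H$ and a function $\sigma:H\to\{0,1\}$.

\begin{proposition}\label{prop:network}
For every $n\ge80q^{m+7}$ there is a network on $n$ locations with $p=2$, costs in $\{1,2\}$ and degree at most $3$, together with a constant $\kappa$ and vectors $\mathbf z(s,g),\mathbf x(\pi,\sigma)\in\{0,1\}^n$, such that for all data
\begin{equation}\label{eq:identity}
h\big(\mathbf z(s,g)-\mathbf x(\pi,\sigma)\big)=\kappa-q^m\cdot\mathbf 1\big[g(\pi(s))=\sigma(s)\big].
\end{equation}
The vectors $\mathbf z(s,0)$, $s\in H$, lie in an affine subspace of dimension at most $mq$.
\end{proposition}

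We first write a short program that evaluates the indicator in \eqref{eq:identity}. We then turn it into a network.

\subsection{The Program}

For $f:H\to\F$, let $\bar f$ be the polynomial that agrees with $f$ on $H$ and has degree less than $\ell$ in each variable. For all $v,u\in\F^m$,
\begin{equation}\label{eq:line}
\bar f(v)=-\sum_{t\in\F\setminus\{0\}}\bar f(v+tu).
\end{equation}
Indeed, $t\mapsto\bar f(v+tu)$ has degree at most $q-2$, and every such polynomial sums to zero over $\F$.

A \emph{configuration} consists of a register $u\in\F^m$ and two counters $r=(r_1,r_2)\in\F^2$. The program has the three routines below. In them, $\lambda=\pm1$ and $f$ is one of $\pi_1,\dots,\pi_m,\sigma$.

\medskip
\noindent\textsc{Get}$(f,i,\lambda)$. For $t=1,\dots,q-1$:
\begin{enumerate}\itemsep0pt
\item $u\leftarrow tu$, and then $u_j\leftarrow u_j+s_j$ for $j=1,\dots,m$;
\item $r_i\leftarrow r_i-\lambda\bar f(u)$;
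\item $u_j\leftarrow u_j-s_j$ for $j=1,\dots,m$, and then $u\leftarrow t^{-1}u$.
\end{enumerate}

\noindent\textsc{Jump}$(\lambda)$. For $j=1,\dots,m$:
\begin{enumerate}\itemsep0pt
\item \textsc{Get}$(\pi_j,1,\lambda)$;
\item $(u_j,r_1)\leftarrow(u_j+r_1,\,0)$.
\end{enumerate}

\noindent\textsc{Main}. For $t=1,\dots,q-1$:
\begin{enumerate}\itemsep0pt
\item $u\leftarrow tu$, and then \textsc{Jump}$(+1)$;
\item $r_2\leftarrow r_2-\bar g(u)$;
\item \textsc{Jump}$(-1)$, and then $u\leftarrow t^{-1}u$.
\end{enumerate}
After this loop, \textsc{Main} calls \textsc{Get}$(\sigma,2,-1)$.
\medskip

Count each assignment as one instruction. Then \textsc{Get} has $(q-1)(2m+3)<4mq$ instructions and \textsc{Jump} has at most $4m^2q$. The unrolled \textsc{Main} has $L\le10m^2q^2\le10q^4$ instructions. A \emph{run} is an execution of \textsc{Main} from a configuration $(u,0)$, so there are $q^m$ runs.

\begin{lemma}\label{lem:program}
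The run from $(u,0)$ ends with register $u$ and counters $\big(0,\ g(\pi(s))-\sigma(s)\big)$. After any given number of instructions, different runs have different registers.
\end{lemma}

\begin{proof}
Suppose \textsc{Get} is entered with register $u$. Its $t$-th round reads $\bar f(s+tu)$ and restores the register. By \eqref{eq:line}, the net effect of \textsc{Get} is to add $\lambda f(s)$ to $r_i$, whatever $u$ is.

Consequently, if $r_1=0$ on entry, \textsc{Jump} adds $\lambda\pi(s)$ to the register and leaves both counters unchanged. The $t$-th round of \textsc{Main} thus reads $\bar g(\pi(s)+tu)$ and restores the register. By \eqref{eq:line}, the loop ends with $r_2=g(\pi(s))$. The last call subtracts $\sigma(s)$.

Each instruction either multiplies the register by a fixed nonzero scalar or adds a vector that is the same in all runs. For step 2 of \textsc{Jump}, this holds because $r_1=\lambda\pi_j(s)$ in every run at that moment. Distinct registers therefore stay distinct.
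\end{proof}

Instruction number $\tau$ can be written as
\begin{equation}\label{eq:instruction}
(u,r)\leftarrow\Phi_\tau\big(u,r,T_\tau(u)\big),
\end{equation}
where the map $\Phi_\tau$ does not depend on the data and $T_\tau:\F^m\to\F$ is a table. The table is of one of two types, and the type depends only on $\tau$. A \emph{demand table} is $\bar g$, a constant $s_j$, or the zero table for an instruction that reads no data. A \emph{stock table} is $\bar\pi_j$ or $\bar\sigma$.

\subsection{From the Program to a Network}

\begin{proof}[Proof of Proposition~\ref{prop:network}]
\emph{The directed graph.} Take a \emph{state vertex} $(\tau,u,r)$ for every $0\le\tau\le L$ and every configuration. Take a \emph{guess vertex} $(\tau,u,r,a)$ for every $1\le\tau\le L$, every configuration and every $a\in\F$. Draw the arcs
\[
(\tau-1,u,r)\ \to\ (\tau,u,r,a)\ \to\ \big(\tau,\Phi_\tau(u,r,a)\big).
\]
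At each state vertex, replace the outgoing arcs by a binary out-tree and the incoming arcs by a binary in-tree. This adds at most one vertex per original arc. The resulting graph has at most $4Lq^{m+3}$ vertices, and all in-degrees and out-degrees are at most $2$. It does not depend on the data.

Call the vertices $(0,u,0)$ \emph{initial} and the vertices $(L,u,0)$ \emph{accepting}. Given the data, a guess vertex is \emph{open} if $a=T_\tau(u)$. All other vertices are open. The number of open vertices does not depend on the data.

By \eqref{eq:instruction}, exactly one path of open vertices leads from $(0,u,0)$ to a state vertex of layer $L$, and it traces the run from $(u,0)$. By Lemma~\ref{lem:program}, these $q^m$ paths visit different state vertices in each layer, so they are vertex-disjoint. They all end at accepting vertices if $g(\pi(s))=\sigma(s)$, and otherwise none does.

\emph{The network.} We use the classical vertex-splitting reduction from paths to matchings. Create locations $v^{\rm in}$ and $v^{\rm out}$ for each vertex $v$. Omit $v^{\rm in}$ if $v$ is initial, and omit $v^{\rm out}$ if $v$ is accepting. The links are the pairs $\{v^{\rm out},v^{\rm in}\}$ and the pairs $\{v^{\rm out},w^{\rm in}\}$ for arcs $v\to w$. Links cost $1$ and all other pairs cost $2$. These costs form a metric, and the degree is at most $3$. We have used at most $8Lq^{m+3}\le80q^{m+7}$ locations. Add locations with no links, demand or stock until there are $n$.

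\emph{Demand and stock.} Let $o_v=1$ if $v$ is open and $o_v=0$ otherwise. Assign the pairs (demand, stock) as follows:
\[
\begin{array}{l|cc}
 & v^{\rm in} & v^{\rm out}\\\hline
v\text{ is a guess vertex for a stock table} & (1,\ 1-o_v) & (0,\ o_v)\\
v\text{ is any other vertex} & (o_v,\ 0) & (1-o_v,\ 1)
\end{array}
\]
The demand vector depends only on $(s,g)$, and the stock vector only on $(\pi,\sigma)$. In both rows, the net demand is $o_v$ at $v^{\rm in}$ and $-o_v$ at $v^{\rm out}$. When $g=0$, every demand coordinate is an affine function of the $mq$ indicators $\mathbf 1[s_j=a]$. This proves the last assertion of the proposition.

\emph{The recourse cost.} Let $n_1$ be the number of open vertices that are neither initial nor accepting. There are $n_1+q^m$ locations with a unit shortage, and equally many with a unit surplus. In a direct solution, each unit shipped along a link saves $1$ relative to the penalty. By integrality of the bipartite matching polytope,
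\[
h\big(\mathbf z(s,g)-\mathbf x(\pi,\sigma)\big)=2(n_1+q^m)-\nu,
\]
where $\nu$ is the size of a maximum matching between surplus and shortage locations along links.

The pairs $\{v^{\rm out},v^{\rm in}\}$ with $v$ open form a matching of size $n_1$. It misses only the locations of initial and accepting vertices. Its augmenting paths correspond exactly to directed paths of open vertices from an initial vertex to an accepting one. If $g(\pi(s))\ne\sigma(s)$, there are none, so $\nu=n_1$. Otherwise there are $q^m$ disjoint ones, so $\nu=n_1+q^m$. This proves \eqref{eq:identity} with $\kappa=n_1+2q^m$.
\end{proof}

\section{Conclusion}

At inverse-polylogarithmic accuracy, a representation of transshipment demand cannot always be distribution-free, independent of the production costs and substantially smaller than $n$ raw observations. Each of the two requirements matters. Independent binary demands are described by their $n$ means. For one cost vector fixed in advance, stochastic approximation reaches expected regret $\varepsilon n$ with $O(p^2/\varepsilon^2)$ observations \cite{nemirovski}. Guarantees that keep both requirements must use the structure of the network, as Proposition~\ref{prop:upper}(c) does.

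Two questions remain open. The first is the correct power of $1/\varepsilon$ in Corollary~\ref{cor:exp}, which we have not tried to optimize. The second is the number of factors needed at constant accuracy when the degree is unbounded. Neither Theorem~\ref{thm:main} nor Proposition~\ref{prop:upper}(b) settles that case.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

\begin{lemma}\label{lem:local}
Suppose $|h-\sum_b\phi_b|\le\varepsilon n/32$ on $[-1,1]^n$, for finitely many Borel functions $\phi_b$. Suppose each $\phi_b$ depends on at most $D$ coordinates and $\sum_b\sup|\phi_b|\le\beta n$. Then the conclusion of Proposition~\ref{prop:upper} holds for $K\ge C\beta^2D\,\varepsilon^{-2}\log(2p/\varepsilon)$.
\end{lemma}

\begin{proof}
Let $F_K$ be the empirical recourse function and let $J=\lceil32p/\varepsilon\rceil$. Round $\mathbf x$ to the grid $\{0,1/J,\dots,1\}^n$ and replace $h$ by $\sum_b\phi_b$. Together, these steps change $F_K(\mathbf x)-F_P(\mathbf x)$ by at most $\varepsilon n/8$.

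As $\mathbf x$ ranges over the grid, there are at most $(J+1)^D$ functions $\phi_b(\,\cdot-\mathbf x)$ for each $b$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables, the expected largest deviation of their sample means from their expectations is at most
\[
\sup|\phi_b|\cdot\sqrt{2\log\big(2(J+1)^D\big)/K}.
\]
The sum over $b$ is at most $\varepsilon n/8$ for the stated $K$. Thus $\E\sup_{\mathbf x}|F_K-F_P|\le\varepsilon n/4$. With probability at least $1/2$, the supremum is at most $\varepsilon n/2$. In that event, for every $\mathbf c$, every empirical minimizer has regret at most $\varepsilon n$.
\end{proof}

\emph{Part (a).} Use the single function $h$, with $D=n$ and $\beta=p$.

\emph{Part (b).} For $\mathbf d\in[-1,1]^n$, a direct solution uses only links and has $y_{ij}\le1$. Imposing these restrictions in \eqref{eq:second} and dualizing gives
\[
h(\mathbf d)=\max_{\mathbf w\in[0,p]^n}\sum_i\psi_i(\mathbf w),\qquad
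\psi_i(\mathbf w)=w_id_i-\sum_{j\text{ linked to }i}(w_j-w_i-\bar c_{ij})^+ .
\]
The objective is concave. Choose its supergradient by giving $(\cdot)^+$ slope zero at the origin. Every coordinate of this supergradient is at most $1+\Delta$ in absolute value.

Run $T$ steps of projected supergradient ascent from $\mathbf 0$, with step size $p/((1+\Delta)\sqrt T)$. By the standard bound for this method, the average iterate $\bar{\mathbf w}$ is within $p(1+\Delta)n/\sqrt T$ of optimal. Take $T=\lceil(32p(1+\Delta)/\varepsilon)^2\rceil$ and $\phi_i(\mathbf d)=\psi_i(\bar{\mathbf w})$. Each step passes information across one link only, so $\phi_i$ depends on at most $D=(1+\Delta)^{T+1}$ coordinates. Apply Lemma~\ref{lem:local} with $\beta=p(1+\Delta)$.

\emph{Part (c).} Cut the plane into squares of side $R=64p^2/\varepsilon$ by a uniformly shifted grid $\omega$. Let $h_\omega\ge h$ be the recourse cost when shipments must stay inside squares. For $\mathbf d\in[-1,1]^n$, a direct optimal solution ships at most $n$ units, each over a distance less than $p$. The grid separates the ends of a given shipment with probability at most $2p/R$. Paying the penalty for the separated shipments shows that
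\[
h\le\E_\omega h_\omega\le h+2p^2n/R=h+\varepsilon n/32 .
\]
Only finitely many partitions of the locations occur. Hence $\E_\omega h_\omega$ is a finite weighted sum of recourse functions of single squares. Each square holds at most $CR^2$ locations. Apply Lemma~\ref{lem:local} with $D=CR^2$ and $\beta=p$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Parameters.} Let $b=\lceil8/\delta\rceil\le9/\delta$, and choose a prime $q$ with $(\log n)^b\le q\le2(\log n)^b$. Let $m$ be the largest integer with $80q^{m+7}\le n$. Let $\ell$ be the largest even integer not exceeding $q/m$.

For large $n$ we have $m\ge3$, $2m\le\log n\le q^{1/b}$ and $\ell\ge q/(2m)$. Also $m(\ell-1)\le q-2$, so Proposition~\ref{prop:network} applies, and we use its network. Since $q^m>n/(80q^8)$ and $(2m)^m\le q^{m/b}\le n^{\delta/8}$,
\begin{equation}\label{eq:N}
N=\ell^m\ge\frac{q^m}{(2m)^m}\ge n^{1-\delta/4}
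\end{equation}
for large $n$. Put $\gamma=q^m/(2n)$. Then $\gamma\ge1/(160q^8)$, which is at least a constant times $(\log n)^{-72/\delta}$. As $\sqrt\varepsilon=(\log n)^{-80/\delta}$,
\begin{equation}\label{eq:gamma}
\sqrt\varepsilon=o(\gamma),\qquad 1/\gamma=n^{o(1)}.
\end{equation}

Call a family of distributions \emph{separated} if $\osc(F_P-F_Q)\ge\gamma n$ for all distinct members $P,Q$. By Proposition~\ref{prop:decisions} and \eqref{eq:gamma}, for large $n$ no rule is $\varepsilon$-accurate for two members of a separated family.

Let $Z=\{\mathbf z(s,0):s\in H\}$. It lies in an affine subspace of dimension at most $mq\le(\log n)^{10/\delta}$.

\begin{lemma}\label{lem:families}
There is a separated family $\mathcal P_1$ of at least $2^{N^2/2-N}$ distributions on $\{0,1\}^n$. There is also a separated family $\mathcal P_2$ of at least $e^{N/16}$ distributions on $Z$.
\end{lemma}

\begin{proof}
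Consider binary $H\times H$ matrices $\mathbf g$ with rows $g_s$. At most $2^N2^{N^2/2}$ matrices differ from a given one in fewer than $N/2$ rows. Greedy selection therefore gives at least $2^{N^2/2-N}$ matrices, any two of which differ in at least $N/2$ rows. To each selected matrix associate the law of $\mathbf z(s,g_s)$ for uniform $s\in H$. By \eqref{eq:identity}, its expected recourse function satisfies
\[
F_{\mathbf g}(\mathbf x(\pi,\sigma))=\kappa-\frac{q^m}N\,\#\{s:\ g_s(\pi(s))=\sigma(s)\}.
\]
For two selected matrices $\mathbf g$ and $\mathbf g'$, let $\pi(s)$ be a position where $g_s$ and $g_s'$ differ, or any position if they agree. With $\sigma(s)=g_s(\pi(s))$, we get $F_{\mathbf g'}-F_{\mathbf g}\ge q^m/2$. With $1-\sigma$ in place of $\sigma$, we get $F_{\mathbf g'}-F_{\mathbf g}\le-q^m/2$. This gives $\mathcal P_1$.

Next, split $H$ into $N/2$ pairs and consider the sets $A$ that contain one point of each pair. By Hoeffding's inequality, at most a fraction $e^{-N/16}$ of them differ from a given one in fewer than $N/8$ pairs. Greedy selection gives at least $e^{N/16}$ sets with $|A'\setminus A|\ge N/8$ whenever $A\ne A'$. To each associate the law of $\mathbf z(s,0)$ for uniform $s\in A$. Then
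\[
F_A(\mathbf x(\pi,\sigma))=\kappa-\frac{2q^m}N\,\#\{s\in A:\ \sigma(s)=0\}.
\]
The difference $F_{A'}-F_A$ is at least $q^m/4$ when $\sigma$ is the indicator of $H\setminus A$. It is at most $-q^m/4$ when $\sigma$ is the indicator of $A$. Its oscillation is thus at least $q^m/2=\gamma n$. This gives $\mathcal P_2$.
\end{proof}

\emph{Part (a).} Distinct members of $\mathcal P_1$ must receive distinct strings. One of these strings has length at least $N^2/2-N-1$. By \eqref{eq:N}, this exceeds $n^{2-\delta}$ for large $n$.

\emph{Part (b).} Let $B=\exp(n^{\delta/4})$ and $k=\lfloor n^{1-\delta}\rfloor$. Suppose that every $P\in\mathcal P_1$ has an $\varepsilon$-accurate $k$-factor model $Q$ with $\E_Q\|\hat{\mathbf z}\|_1\le B$. We will describe $P$ with too few bits. By Proposition~\ref{prop:decisions}, $\osc(F_Q-F_P)\le12\sqrt\varepsilon\,n$.

Draw $K=\lceil800(n+3)/\gamma^2\rceil$ independent points $\hat{\mathbf z}_j$ from $Q$. For $\mathbf x\in\{0,1\}^n$, the variables $h(\hat{\mathbf z}_j-\mathbf x)-h(\hat{\mathbf z}_j)$ lie in $[-2n,0]$. By Hoeffding's inequality, their average differs from $F_Q(\mathbf x)-F_Q(\mathbf 0)$ by more than $\gamma n/20$ with probability at most $2e^{-(n+3)}$. The probability that this happens for some $\mathbf x$ is less than $1/4$. By Markov's inequality, $\max_j\|\hat{\mathbf z}_j\|_1>4KB$ has probability at most $1/4$. Fix a sample that avoids both events.

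The matrix $\mathbf M=[\hat{\mathbf z}_1,\dots,\hat{\mathbf z}_K]$ has rank at most $k+1$. Among its columns, choose a basis $\mathbf U$ of the column space that spans a parallelepiped of maximum volume. By Cramer's rule, $\mathbf M=\mathbf U\mathbf W$ with all entries of $\mathbf W$ in $[-1,1]$. The entries of $\mathbf U$ are at most $4KB$ in absolute value. We can therefore round both matrices to $O(\log(nKB))$ bits per entry so that the columns $\bar{\mathbf z}_j$ of their product satisfy $\|\bar{\mathbf z}_j-\hat{\mathbf z}_j\|_1\le1$. By \eqref{eq:gamma}, the rounded matrices take
\[
O\big((k+1)(n+K)\log(nKB)\big)\le n^{2-3\delta/4+o(1)}
\]
bits.

These bits determine the function $\bar F(\mathbf x)=K^{-1}\sum_jh(\bar{\mathbf z}_j-\mathbf x)$. Rounding changed each term by at most $2$, so for large $n$
\[
\osc(\bar F-F_P)\le4+\gamma n/10+12\sqrt\varepsilon\,n<\gamma n/2 .
\]
Since $\mathcal P_1$ is separated, its members all have different descriptions. Some description must then have at least $N^2/2-N-1$ bits. By \eqref{eq:N}, this is at least $n^{2-\delta/2}/3$ for large $n$, a contradiction.

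\emph{Part (c).} Average the success probability over $\mathcal P_2$, and fix the internal randomness of the procedure so that this average is at least $1/2$. Then, for at least half of the members of $\mathcal P_2$, some sequence of observations leads to an $\varepsilon$-accurate rule. One sequence can serve at most one member, and there are at most $N^K$ sequences. Hence $N^K\ge e^{N/16}/2$. This gives $K\ge(N/16-1)/\log N$, which is at least $n^{1-\delta}$ for large $n$. \qed

\subsection{Proof of Corollary~\ref{cor:euclid}}

Let $\mathbf A$ be the adjacency matrix of the links in the network above. Its eigenvalues are at least $-3$, so $2\mathbf I+\frac23\mathbf A$ is the Gram matrix of $n$ vectors. Their distances are $\sqrt{8/3}$ on links and $2$ elsewhere. With these distances as costs, each matched unit saves $2-\sqrt{8/3}>1/3$. Thus \eqref{eq:identity} holds with a new constant $\kappa$ and with $q^m$ multiplied by this saving. The families of Lemma~\ref{lem:families} now satisfy $\osc(F_P-F_Q)\ge\gamma n/3$.

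By the Johnson--Lindenstrauss lemma \cite{jl}, for $0<\eta<1/2$ any $n$ Euclidean points can be mapped into dimension $O(\eta^{-2}\log n)$ with all distances multiplied by factors in $[1-\eta,1+\eta]$. Take $\eta=\gamma/100$. The new points are at least $1$ apart, and the dimension is $(\log n)^{O(1/\delta)}$. The recourse cost also changes by a factor in $[1-\eta,1+\eta]$, so each $F_P$ changes by at most $2\eta n$ on $[0,1]^n$. The families therefore satisfy
\[
\osc(F_P-F_Q)\ge\gamma n/3-8\eta n\ge\gamma n/4 .
\]
The proofs of parts (a)--(c) use the network only through $p=2$ and the separation of these families. They apply with $\gamma/4$ in place of $\gamma$. \qed

\end{document}
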